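# A Short Proof That Linear SVMs Give Zero Weight to Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection with a linear Support Vector Machine (SVM) discards the variables whose weights are small. Hardin, Tsamardinos and Aliferis (2004) supported this practice by proving that, in the sample limit, irrelevant variables get weight zero under both the hard and the soft margin. We prove their theorem with a single application of Tonelli's theorem, which covers both cases at once. The irrelevant variables act as a random offset, and a random offset cannot do better than the best fixed one. The proof uses no convexity, no moment assumption and no case analysis on the label. It therefore also applies to nonconvex losses and to approximate minimizers.

## 1. Introduction

Feature selection seeks a small set of variables from which a target $Y$ can be predicted well. A linear SVM, which classifies an input $\mathbf{x}$ by the sign of $\mathbf{w}\cdot\mathbf{x}+b$, suggests a natural rule: drop the variables with the smallest weights. Recursive Feature Elimination (Guyon et al., 2002) applies this rule repeatedly.

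The rule presumes that pure noise receives no weight when data are plentiful. That this is so is the main theorem of Hardin et al. (2004, Theorem 1). They prove it by two separate arguments, one with conditional probabilities for the hard margin and one with Jensen's inequality for the soft margin. Both arguments replace the contribution of the irrelevant variables by a suitably chosen constant, and the work lies in checking that the replacement does no harm.

In this paper we show that *no constant has to be chosen*. The SVM objective at $(\mathbf{w},b)$ equals the squared norm of the irrelevant weights plus an average of other values of the same objective. That average is at least the minimum, so at a minimizer the irrelevant weights vanish.

## 2. Preliminaries: Sample Limit SVMs

In this section we recall the two optimization problems of Hardin et al. (2004) and write them in a common form. Let $(\mathbf{X},Y)$ be a random variable with values in $\mathbf{R}^N\times\{-1,1\}$. We write $|\cdot|$ for the Euclidean norm and $[u]_+:=\max(u,0)$. Both problems range over $(\mathbf{w},b)\in\mathbf{R}^N\times\mathbf{R}$.

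**L.1. Hard margin**

Minimize: $|\mathbf{w}|^2$.

Constraint: $Y(\mathbf{w}\cdot\mathbf{X}+b)\ge 1$ almost surely.

We call $(\mathbf{X},Y)$ *linearly separable* when this constraint can be met.

**L.2. Soft margin** (with $C>0$ and $p\ge1$)

Minimize: $|\mathbf{w}|^2+C\,E\big([1-Y(\mathbf{w}\cdot\mathbf{X}+b)]_+^p\big)$.

The formulation with a slack variable is equivalent to (L.2), because the smallest admissible slack is $[1-Y(\mathbf{w}\cdot\mathbf{X}+b)]_+$.

Each problem amounts to minimizing

$$F(\mathbf{w},b):=|\mathbf{w}|^2+E\,\ell\big(Y(\mathbf{w}\cdot\mathbf{X}+b)\big) \tag{1}$$

for a Borel loss $\ell:\mathbf{R}\to[0,\infty]$. For (L.2) the loss is $\ell(u)=C[1-u]_+^p$. For (L.1) it is $0$ when $u\ge1$ and $\infty$ otherwise, so the expectation in (1) is $0$ if the constraint holds and $\infty$ if it fails. The optimal value

$$\mu:=\inf F$$

is finite for (L.2), since $F(\mathbf{0},0)=C$. It is finite for (L.1) when $(\mathbf{X},Y)$ is linearly separable.

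The name "sample limit" is explained by the following fact from Hardin et al. (2004, Lemma 1). Our proof of the main theorem does not use it. We prove it at the end of Appendix A only to keep the link with finite samples self-contained.

**Lemma 1.** *Suppose $\mathbf{X}$ is bounded and, in the case of (L.1), that $(\mathbf{X},Y)$ is linearly separable. Then the problem has a solution, and all its solutions have the same weight vector $\boldsymbol{\omega}$. If $\mathbf{w}_m$ is the weight vector obtained from the empirical distribution of the first $m$ of a sequence of independent samples, then $\mathbf{w}_m\to\boldsymbol{\omega}$ almost surely.*

## 3. Treatment of Irrelevant Variables as a Random Offset

In this section we state the theorem and the identity from which it follows. Proofs are in Appendix A.

For $J\subseteq\{1,\dots,N\}$, let $\mathbf{x}^J$ be $\mathbf{x}$ with the coordinates outside $J$ set to zero. Following Hardin et al. (2004), a set $I$ with complement $R$ is called *irrelevant* when $\mathbf{X}^I$ and $(\mathbf{X}^R,Y)$ are independent.

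**Theorem 1** (Hardin et al., 2004)**.** *Let $I$ be an irrelevant set.*

*(a) If $(\mathbf{X},Y)$ is linearly separable, every solution $(\mathbf{w},b)$ of (L.1) has $w^i=0$ for all $i\in I$.*

*(b) Every solution $(\mathbf{w},b)$ of (L.2) has $w^i=0$ for all $i\in I$.*

The irrelevant variables enter the classifier only through the number $T:=\mathbf{w}^I\cdot\mathbf{X}$, which is added to the offset. Fixing the value of $T$ leaves the distribution of $(\mathbf{X}^R,Y)$ unchanged. Hence, with $P_T$ the distribution of $T$,

$$F(\mathbf{w},b)=|\mathbf{w}^I|^2+\int F(\mathbf{w}^R,b+t)\,dP_T(t). \tag{2}$$

At a solution the left side equals $\mu$ and the integral is at least $\mu$, which forces $\mathbf{w}^I=\mathbf{0}$.

The shape of the loss plays no part in (2), so the same proof gives more.

**Corollary 1.** *Let $I$ be an irrelevant set and let $\ell:\mathbf{R}\to[0,\infty]$ be any Borel loss for which $\mu<\infty$. Then every $(\mathbf{w},b)$ satisfies*

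$$\sum_{i\in I}(w^i)^2\le F(\mathbf{w},b)-\mu .$$

Neither Theorem 1 nor Corollary 1 requires $\mathbf{X}$ to be bounded, or even integrable.

## 4. Earlier Proofs and the Role of Convexity

The splitting $\mathbf{w}=\mathbf{w}^R+\mathbf{w}^I$, and the idea of compensating for the deleted part through the offset, are due to Hardin et al. (2004). They compare $(\mathbf{w},b)$ with a single competitor $(\mathbf{w}^R,b+c)$. For the hard margin they choose $c$ so that both $T\le c$ and $T\ge c$ have positive probability. They then verify the constraint by conditioning on the first event for the positive class and on the second for the negative class. For the soft margin they take $c=E(T)$ and prove, in a separate lemma, that independent centered noise cannot lower the expected loss.

The shortest related argument we know comes from sufficient dimension reduction. Li et al. (2011, Theorem 1) show, under a linearity condition on the distribution, that the weight vector of a variance-penalized SVM lies in the central subspace. They note that the result extends to convex losses, and they trace the method to Li and Duan (1989), among others. The method is the conditional Jensen inequality, which Lee (2023, Theorem 1) writes out for matrix predictors. In our setting it has three steps:

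1. Condition on $(\mathbf{X}^R,Y)$ and use independence.
2. Check that $E(T)$ exists and form the competitor $(\mathbf{w}^R,b+E(T))$.
3. Use the convexity of $\ell$ and Jensen's inequality to move the average over $T$ inside the loss.

Our proof performs the first step with the order of integration reversed and omits the other two. What replaces them is the fact that an average is at least an infimum. This is the familiar principle by which one fixes the random choices of an algorithm on a given input distribution (e.g., Yao, 1977). We have not found it applied to Theorem 1 before.

An example shows that the argument is not Jensen's inequality in disguise. Let $N=1$ and $I=\{1\}$, with $X$ and $Y$ independent and uniform on $\{-1,1\}$. Take the ramp loss $\ell(u)=4\min(1,[1-u]_+)$. Then

$$F(1,0)=3,\qquad F(0,0)=4,\qquad F(0,1)=F(0,-1)=2 .$$

Starting from $(w,b)=(1,0)$, replacing $T$ by its mean *raises* the objective from $3$ to $4$, so the earlier comparison fails. Identity (2) still holds, and reads $3=1+\tfrac12(2+2)$.

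## 5. Conclusions and Open Problems

Irrelevant variables get zero weight because the offset is free while the weights are penalized. Whatever these variables contribute, on average, is available from the offset at no cost. This one reason accounts for the hard margin, the soft margin and every other nonnegative Borel loss.

Convexity remains useful under hypotheses weaker than those of Theorem 1. For a convex loss, the Jensen argument needs only that $E(\mathbf{X}^I\mid\mathbf{X}^R,Y)$ be constant, whereas (2) uses independence.

We have not addressed local minimizers of nonconvex losses, for which Corollary 1 gives only a bound. Nor have we treated nonlinear kernels, where fixing the irrelevant variables does more than shift the offset. Jordan et al. (2021) show, under a similar independence assumption, that certain kernel objectives exclude noise variables. It would be interesting to know whether an identity like (2) can simplify that analysis.

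## References

Folland, G. B. (1999). *Real analysis: Modern techniques and their applications.* John Wiley & Sons. 2nd edition.

Guyon, I., Weston, J., Barnhill, S., & Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Machine Learning, 46*, 389–422.

Hardin, D., Tsamardinos, I., & Aliferis, C. F. (2004). A theoretical characterization of linear SVM-based feature selection. *Proceedings of the 21st International Conference on Machine Learning.* doi:10.1145/1015330.1015421.

Jordan, M. I., Liu, K., & Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.

Lee, C. (2023). Sufficient dimension reduction for feature matrices. arXiv:2303.04286.

Li, B., Artemiou, A., & Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics, 39*, 3182–3210.

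Li, K.-C., & Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics, 17*, 1009–1052.

Yao, A. C. (1977). Probabilistic computations: Toward a unified measure of complexity. *18th Annual Symposium on Foundations of Computer Science* (pp. 222–227).

## A. Proofs

The only tool needed for Theorem 1 is Tonelli's theorem (Folland, 1999, Theorem 2.37), applied to the joint distribution of two independent variables. If $T$ and $Z$ are independent and $g$ is a Borel function with values in $[0,\infty]$, then $t\mapsto E\,g(t,Z)$ is measurable and $E\,g(T,Z)=\int E\,g(t,Z)\,dP_T(t)$.

**Proof of Theorem 1, parts (a) and (b).** For any $(\mathbf{w},b)$, the variable $T=\mathbf{w}^I\cdot\mathbf{X}$ is a function of $\mathbf{X}^I$, so it is independent of $Z=(\mathbf{w}^R\cdot\mathbf{X},Y)$. By Tonelli's theorem,

$$
\begin{aligned}
F(\mathbf{w},b)&=|\mathbf{w}^I|^2+|\mathbf{w}^R|^2+\int E\,\ell\big(Y(\mathbf{w}^R\cdot\mathbf{X}+b+t)\big)\,dP_T(t)\\
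&=|\mathbf{w}^I|^2+\int F(\mathbf{w}^R,b+t)\,dP_T(t)\;\ge\;|\mathbf{w}^I|^2+\mu .
\end{aligned}
\tag{3}
$$

A solution has $F(\mathbf{w},b)=\mu<\infty$, and therefore $\mathbf{w}^I=\mathbf{0}$. □

**Proof of Corollary 1.** The derivation of (3) is valid for every Borel $\ell:\mathbf{R}\to[0,\infty]$. Subtract $\mu$ from both sides. □

**Proof of Lemma 1** (not used above)**.** Let $|\mathbf{X}|\le K$ and write $\theta=(\mathbf{w},b)$. Let $F_m$ be (1) for the empirical distribution of the samples $(\mathbf{x}_k,y_k)_{k=1}^m$. Both SVM losses are convex, lower semicontinuous, nonincreasing, and zero on $[1,\infty)$.

Clipping $b$ to the range $|b|\le1+K|\mathbf{w}|$ does not increase $F_m$, since the margins of one class stay at least $1$ and those of the other class grow. As $F_m$ is lower semicontinuous and at least $|\mathbf{w}|^2$, it has a minimizer $\theta_m=(\mathbf{w}_m,b_m)$. We may take $b_m$ in the above range without changing $\mathbf{w}_m$.

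We claim that, almost surely,

(i) $\limsup_m F_m(\theta)\le F(\theta)$ for every $\theta$, and

(ii) $F(\theta)\le\liminf_j F_{m_j}(\theta_{m_j})$ whenever a subsequence $\theta_{m_j}$ converges to $\theta$.

For the soft margin, the strong law of large numbers gives $F_m\to F$ at all rational points almost surely. On each bounded set, $F$ and all the $F_m$ share a Lipschitz constant. The convergence is thus uniform on bounded sets, which gives (i) and (ii).

For the hard margin, the samples almost surely form a dense subset of the support of $(\mathbf{X},Y)$. The condition $y(\mathbf{w}\cdot\mathbf{x}+b)\ge1$ is closed, so $\theta$ is feasible for (L.1) exactly when it satisfies this condition at every sample. This gives (i). By separability, $\theta_m$ satisfies the condition at the first $m$ samples, so any subsequential limit satisfies it at all of them. This gives (ii).

Since $F_m(\theta_m)\le F_m(\theta)$ for every $\theta$, (i) implies $\limsup_m F_m(\theta_m)\le\mu$. Hence $(\mathbf{w}_m)$ is bounded, and so is $(b_m)$. By (ii), every cluster point of $(\theta_m)$ minimizes $F$, and in particular a minimizer exists.

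Two minimizers cannot have different weight vectors: the loss term is convex and $|\mathbf{w}|^2$ is strictly convex in $\mathbf{w}$, so their midpoint would have a value below $\mu$. The bounded sequence $(\mathbf{w}_m)$ therefore has the single cluster point $\boldsymbol{\omega}$ and converges to it. □
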